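\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[PRSA convergence rates]{The optimal mean-square convergence exponent of phase-rectified signal averaging (PRSA) for two harmonics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phase-rectified signal averaging (PRSA) averages the segments of a time series centered where its increment exceeds a threshold $c$. Akahori, Najnudel, Wu and Yen proved that the output converges, as the sample size $n$ grows, for a sum of two harmonics whose frequencies are rationally independent together with $1$. We determine how fast it can converge. The error is measured in root mean square over the two phases, the window has at least five samples, and $c$ lies strictly inside the range of the increments.

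First, the error is never $O(n^{-\beta})$, where $\beta=(\sqrt{17}-1)/4=0.7807\ldots$, unless $c=0$ and the two harmonics contribute equal amplitudes to the increments. Second, this exponent is sharp. For the standard threshold $c=0$, we construct a dense set of frequency pairs with error $O(n^{-\beta}\log^4 n)$ for almost every amplitude at which the first harmonic dominates the increments. By comparison, the error is $n^{-3/4+o(1)}$ for almost all frequencies and amplitudes.
\end{abstract}

\maketitle

\section{Introduction}

Phase-rectified signal averaging (PRSA) was proposed by Bauer et al.\ \cite{Bauer} to expose oscillations in long physiological recordings. One selects the times at which the signal increases by more than a threshold $c$, called hinge points, and averages the windows centered at these times. Recordings have finite length, so one needs to know both the limit of this average and the size of the error at a given sample size.

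Akahori, Najnudel, Wu and Yen \cite{ANWY} identified the limit in two models. For stationary Gaussian input with rapidly decaying covariance, their central limit theorem also gives the scale $n^{-1/2}$ of the error. For the deterministic signal
\begin{equation}\label{signal}
x_m=\cos(2\pi\xi_1m+\varphi_1)+A\cos(2\pi\xi_2m+\varphi_2),
\end{equation}
with $1,\xi_1,\xi_2$ linearly independent over $\mathbb{Q}$, their Theorem 3.1 gives convergence without a rate. Plain averages of \eqref{signal} converge at the rate $1/n$, and one might hope that PRSA does so too, at least for well chosen frequencies.

In this paper, we find how far that theorem can be improved. Let $\cE_n$ be the error of PRSA in root mean square over $(\varphi_1,\varphi_2)$, for a window of at least five samples. The two harmonics contribute amplitudes $2a$ and $2b$ to the increments, where $a=\sin\pi\xi_1$ and $b=A\sin\pi\xi_2$. Assume that $|c|<2(a+b)$, and exclude the case where both $c=0$ and $a=b$. Theorem \ref{thm:lower} shows that, for every frequency pair as above,
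\[
\limsup_{n\to\infty}n^{\beta}\cE_n=\infty,\qquad \beta=\frac{\sqrt{17}-1}{4}.
\]
The same conclusion holds for the error at each fixed pair of phases in a residual set. Theorem \ref{thm:sharp} shows that $\beta$ cannot be lowered: there is a dense set of frequency pairs for which $\cE_n=O(n^{-\beta}\log^4n)$, for every $c$ and almost every $A$ with $|c|<2(a-b)$. This includes the standard choice $c=0$.

Theorem \ref{thm:typical} puts these results in context. For almost all frequencies and amplitudes, $\cE_n=n^{-3/4+o(1)}$. When $|c|>2|a-b|$, no frequency pair does better than $n^{-3/4}$, and exactly the badly approximable pairs attain this rate. Thus the optimal exponent changes from $\beta$ to $3/4$ as $|c|$ crosses $2|a-b|$. Below that level, the fastest pairs are not the badly approximable ones. They are singular, that is, unusually well approximable at every scale.

The reason lies in the shape of the set of phases that produce a hinge point. For large $|c|$ its boundary is a convex oval, which has normals in all directions. For small $|c|$ it is a band around the torus, and its normals fill only a cone. Resonances between $1,\xi_1,\xi_2$ that point outside this cone are almost invisible to PRSA. The number $\beta$ measures how well resonances can be hidden there.

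Section \ref{sec:model} describes the model and the earlier work. Section \ref{sec:fourier} reduces the error to a weighted count of resonances. Section \ref{sec:rates} contains the three theorems and a comparison with continuous time.

\section{PRSA algorithm and mathematical model}\label{sec:model}

\subsection{PRSA algorithm}
Put $w_m=x_m-x_{m-1}$, and fix $c\in\R$ and $L\in\mathbb{N}$. As in \cite{ANWY}, the output is the vector $z_{n,L}\in\R^{2L+1}$ with entries
\[
z_{n,L}(\ell)=\frac{\sum_{m=-n}^n x_{m+\ell}\one_{w_m>c}}{\sum_{m=-n}^n\one_{w_m>c}},\qquad -L\le\ell\le L.
\]

\subsection{Relationship with earlier work}
We will see that the error is an ergodic sum of a discontinuous function over a translation of the two-dimensional torus. Dolgopyat and Fayad \cite{DF} proved a limit law at the scale $n^{1/4}$ for such sums, for indicators of strictly convex analytic bodies with random translation vector, starting point and dilation. Their theorem already suggests the typical exponent $3/4$, and we claim no novelty for that number. Upper bounds for particular translations and convex domains are given in \cite{BCGT}. Rates for whole smoothness classes are studied in \cite{Colzani,TZZ}.

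For arbitrary sets of $N$ points, Brandolini and Travaglini \cite{BT} extended bounds of Beck and Montgomery on the squared discrepancy of a convex body, averaged over translations and dilations. They obtained the sharp lower bounds $N^{1/2}$ for $C^2$ boundaries and $N^{2/5}$ for piecewise $C^2$ boundaries that are not polygons. Our band is not convex and cannot be dilated, and our lower bound uses the group structure of the orbit.

The closest arithmetic results concern approximation in a cone. Schmidt \cite{Schmidt} proved that, if $1,\xi_1,\xi_2$ are rationally independent, every open cone contains infinitely many $k\in\Z^2$ with $\|k\cdot\xi\|\le|k|^{-\phi}$. Here $\phi$ is the golden ratio and $\|\cdot\|$ is the distance to $\Z$. Moshchevitin \cite{Mosh} disproved the conjecture that $\phi$ can be replaced by any number below $2$, and Roy \cite{Roy} showed that $\phi$ is optimal. Our lower bound follows Schmidt's strategy of first forcing good uniform approximation. Our construction borrows from Moshchevitin and Roy the use of integer points that approach $\xi$ from a controlled direction.

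Their problem asks for one good vector in the cone, whereas ours involves a weighted count of all of them. Inserting Schmidt's theorem into Proposition \ref{prop:reduction} would only exclude exponents above $3/(2\phi)=0.927\ldots$. To our knowledge, the optimal growth exponent $(5-\sqrt{17})/2$ of the weighted count, found in Propositions \ref{prop:lower} and \ref{prop:construction}, is new.

\subsection{Mathematical model}
We consider the signal \eqref{signal} with $A>0$. We call $\xi=(\xi_1,\xi_2)\in(0,1)^2$ \emph{admissible} if $1,\xi_1,\xi_2$ are linearly independent over $\mathbb{Q}$. Write
\[
a=\sin\pi\xi_1,\qquad b=A\sin\pi\xi_2,\qquad t=c/2 .
\]
Our standing assumption is
\begin{equation}\label{H}
\xi\text{ is admissible},\qquad L\ge2,\qquad |t|<a+b,\qquad (t,a-b)\ne(0,0).\tag{H}
\end{equation}
If $|t|\ge a+b$, then for almost all phases either no point or every point is a hinge point. The need for the last condition is explained in a remark after Theorem \ref{thm:lower}. Assumption \eqref{H} covers three regimes: the \emph{oval} regime $|t|>|a-b|$, the \emph{band} regime $|t|<|a-b|$, and the \emph{critical} regime $|t|=|a-b|>0$.

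Let $\zeta=\lim_n z_{n,L}$, which does not depend on the phases \cite[Theorem 3.1]{ANWY}, and define
\[
\cE_n^2=\frac1{4\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}|z_{n,L}-\zeta|^2\,d\varphi_1\,d\varphi_2 .
\]
Throughout,
\begin{equation}\label{s}
s=\frac{5-\sqrt{17}}2=0.438\ldots,\qquad (1-s)(2-s)=2s,\qquad \beta=1-\frac s2 .
\end{equation}
Norms $|\cdot|$ are Euclidean, and cones do not contain the origin. Constants in $\lesssim$ and $\asymp$ may depend on $\xi,A,c,L$ and on the cone under discussion.

\section{PRSA error and resonances}\label{sec:fourier}

\subsection{Preliminaries}
For $\theta=(u,v)\in\T^2=(\R/2\pi\Z)^2$, let
\begin{gather*}
\Phi(\theta)=a\cos u+b\cos v,\qquad \Omega=\{\Phi>t\},\qquad \Sigma=\{\Phi=t\},\\
X_\ell(\theta)=\sin\big(u+\pi\xi_1(2\ell+1)\big)+A\sin\big(v+\pi\xi_2(2\ell+1)\big).
\end{gather*}
Take $\theta=(\varphi_1-\pi\xi_1+\pi/2,\ \varphi_2-\pi\xi_2+\pi/2)$. Then
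\[
x_{m+\ell}=X_\ell(\theta+2\pi m\xi),\qquad w_m=2\Phi(\theta+2\pi m\xi).
\]
By Weyl's theorem, $\zeta_\ell$ is the mean of $X_\ell$ over $\Omega$. Hence the function $F=(F_\ell)_{|\ell|\le L}$ with $F_\ell=(X_\ell-\zeta_\ell)\one_\Omega$ has mean zero. Let $\widehat F(k)$, $k\in\Z^2$, be its Fourier coefficients, and put
\[
S_n(\theta)=\sum_{m=-n}^nF(\theta+2\pi m\xi),\qquad
V(N)=\sum_{k\ne0}|\widehat F(k)|^2\,\frac{\sin^2(\pi Nk\cdot\xi)}{\sin^2(\pi k\cdot\xi)} .
\]

\begin{lem}\label{lem:ratio}
Assume \eqref{H}. For large $n$ we have $|z_{n,L}-\zeta|\asymp|S_n(\theta)|/n$, uniformly in the phases, and $\cE_n^2\asymp V(2n+1)/n^2$.
\end{lem}

\begin{proof}
The vector $z_{n,L}-\zeta$ equals $S_n(\theta)$ divided by the number of hinge points. Since $\Sigma$ has measure zero, $\one_\Omega$ is Riemann integrable. The proportion of hinge points therefore tends to the normalized area of $\Omega$, uniformly in $\theta$. By Parseval's identity, the mean of $|S_n|^2$ is $V(2n+1)$.
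\end{proof}

\subsection{Geometry of the hinge region}
The geometry is unchanged if we exchange $(u,\xi_1,a)$ with $(v,\xi_2,b)$, so in this subsection and the next we assume $a\ge b$. Let
\[
P(Y)=btY^2+(a^2-b^2-t^2)Y+bt .
\]
Substituting $a\cos u=t-b\cos v$ gives
\[
\Phi_{uu}\Phi_v^2+\Phi_{vv}\Phi_u^2=-bP(\cos v)\quad\text{on }\Sigma.
\]
As $\Phi_{uv}=0$, the curvature at a regular point of $\Sigma$ is $b|P(\cos v)|/|\nabla\Phi|^3$. Note that $\Sigma$ is symmetric under $\theta\mapsto-\theta$, and that translation by $(\pi,\pi)$ changes $t$ into $-t$.

\emph{Oval regime.} For $t>0$, the set $\Sigma$ lies in the open square $(-\pi,\pi)^2$, where $\Phi$ decreases strictly along rays from the origin. It is therefore a smooth Jordan curve. The discriminant of $P$ is $(a^2-(b+t)^2)(a^2-(b-t)^2)<0$, so the curvature never vanishes and $\Sigma$ is strictly convex. The case $t<0$ follows by translation.

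\emph{Band regime.} Here $\Omega=\{|u|<\gamma(v)\}$, where $\gamma(v)=\arccos((t-b\cos v)/a)$ is real analytic, even and periodic. We have
\[
\gamma'=-\frac{b\sin v}{a\sin\gamma},\qquad \gamma''=-\frac{bP(\cos v)}{(a\sin\gamma)^3},\qquad
a^2\sin^2\gamma-b^2\sin^2v=P'(\cos v).
\]
On $[-1,1]$ we have $P'\ge a^2-(b+|t|)^2>0$, and also $P(-1)<0<P(1)$. Hence $\gamma''$ has exactly two zeros $\pm v_0$, both simple, and
\[
\mu:=\max|\gamma'|=|\gamma'(\pm v_0)|\in(0,1).
\]
The quadratic $Y\mapsto\mu^2(a^2-(t-bY)^2)-b^2(1-Y^2)$ is nonnegative on $[-1,1]$ and vanishes at the interior point $\cos v_0$. Its discriminant is thus zero, which reads
\begin{equation}\label{mu}
a^2\mu^2-b^2=\frac{t^2\mu^2}{1-\mu^2}.
\end{equation}

\emph{Critical regime.} For $t=a-b>0$, the curve is $a\sin^2(u/2)=b\cos^2(v/2)$. It is smooth except at $(0,\pi)$, where two smooth branches cross with normals parallel to $(\sqrt a,\pm\sqrt b)$. Moreover $P(1)=4b(a-b)\neq0$. The case $t<0$ again follows by translation.

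\subsection{Fourier coefficients}
A single Fourier coefficient may be small by cancellation. We avoid this by using several entries of the PRSA output, and by pairing $k$ with $2k$. The latter device parallels Montgomery's use of two discs \cite[Chapter 6]{Mont}.

\begin{lem}\label{lem:Flower}
Assume \eqref{H}. There is a nonempty open cone $\cC$ such that
\[
|\widehat F(k)|^2+|\widehat F(2k)|^2\gtrsim|k|^{-3}\qquad\text{for all large }k\in\cC\cap\Z^2 .
\]
In the oval regime one can take $\cC=\R^2\setminus\{0\}$, and also $|\widehat F(k)|\lesssim|k|^{-3/2}$ for all $k\ne0$.
\end{lem}

\begin{proof}
Let $\alpha_1,\alpha_2$ be the means of $\cos u,\cos v$ over $\Omega$, and let $\mathcal G$ be the real span of $g_1=\cos u-\alpha_1$ and $g_2=\cos v-\alpha_2$. We have
\[
F_\ell-F_{-\ell-1}=2\big[\sin(\pi\xi_1(2\ell+1))\,g_1+A\sin(\pi\xi_2(2\ell+1))\,g_2\big]\one_\Omega .
\]
For $\ell=0,1$, this system has determinant $16ab(\sin^2\pi\xi_1-\sin^2\pi\xi_2)$, which is nonzero because $\xi_1\pm\xi_2\notin\Z$. Thus
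\[
|\widehat{g\one_\Omega}(k)|\lesssim|\widehat F(k)|
\]
uniformly for $g$ in a bounded subset of $\mathcal G$. On $\Sigma$, the function $ag_1+bg_2$ equals $t$ minus the mean of $\Phi$ over $\Omega$, a strictly negative constant. Consequently every affine function of $\cos v$ agrees on $\Sigma$ with an element of $\mathcal G$.

Write $k=\lambda\omega$ with $\lambda=|k|$, and let $\nu$ be the outer normal of $\Omega$. Two applications of the divergence theorem give, for smooth $g$,
\begin{equation}\label{div}
\int_\Omega ge^{-ik\cdot\theta}\,d\theta=\frac i\lambda\int_\Sigma g\,(\omega\cdot\nu)\,e^{-ik\cdot\theta}\,|d\theta|+O(\lambda^{-2}).
\end{equation}
The stationary points of the last integral are those where $\nu=\pm\omega$, and they come in pairs $\pm\theta_r(\omega)$.

In the oval regime there is exactly one pair for each $\omega$. In the other regimes we restrict $\omega$ to a short arc around $(1,0)$. For $\omega=(1,0)$, the stationary points are the regular points with $\sin v=0$, and the curvature is nonzero at each of them. So on a short arc there is one pair in the critical regime, and the crossing point is not stationary on either branch. In the band regime there are two pairs, $\pm(u_1,v_1)$ and $\pm(u_2,v_2)$, with $v_1$ near $0$ and $v_2$ near $\pi$. In all cases the curvatures $\kappa_r(\omega)$ at these points are bounded above and below.

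We apply the method of stationary phase \cite[Chapter VIII]{Stein}. The point $\theta_r$ contributes
\[
\pm i\sqrt{2\pi}\,\lambda^{-3/2}\kappa_r^{-1/2}g(\theta_r)\,e^{\pm i\pi/4}e^{-ik\cdot\theta_r}
\]
to \eqref{div}, with two signs that depend only on $r$ and $\omega$. The remainder, including the endpoint terms at the crossing point, is $O(\lambda^{-2})$ uniformly in $\omega$. This proves the upper bound in the oval regime.

If $g\in\mathcal G$, then $g$ is real and even, and $-\theta_r$ contributes the complex conjugate. Hence
\[
\int_\Omega ge^{-ik\cdot\theta}\,d\theta=2\sqrt{2\pi}\,\lambda^{-3/2}\sum_r\frac{g(\theta_r)}{\sqrt{\kappa_r}}\cos\Big(k\cdot\theta_r-\frac{\pi\sigma_r}4\Big)+O(\lambda^{-2}),
\]
where the $\sigma_r=\sigma_r(\omega)$ are odd integers. If there is one pair, choose $g=1$ on $\Sigma$. If there are two, choose $g=\cos v-\cos v_2(\omega)$ on $\Sigma$. Only the term $r=1$ survives, and $|g(\theta_1)|\ge1$ if the arc is short.

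Finally, for odd $\sigma$, the functions $\cos(\psi-\pi\sigma/4)$ and $\cos(2\psi-\pi\sigma/4)$ have no common zero: when the first vanishes, the second has modulus $1/\sqrt2$. The sum of their squares is therefore bounded below. Apply this with $\psi=k\cdot\theta_1$.
\end{proof}

In the band regime, let $\cC_*=\{k\in\R^2\setminus\{0\}:|k_2|\le|k_1|\}$. The loss near the slopes $\pm\mu$ in the next lemma comes from the inflection points of $\Sigma$. Estimates of this type go back to Randol \cite{Randol}.

\begin{lem}\label{lem:Fupper}
Suppose that $|t|<a-b$, and let $G=g\one_\Omega$ for a trigonometric polynomial $g$. There is $\eta>0$ such that, for $k\in\Z^2\setminus\{0\}$,
\[
|\widehat G(k)|^2\lesssim
\begin{cases}
\min\big\{|k|^{-8/3},\ |k|^{-3}\,\big||k_2/k_1|-\mu\big|^{-1/2}\big\},&k\in\cC_*,\\
e^{-\eta|k|},&k\notin\cC_*.
\end{cases}
\]
\end{lem}

\begin{proof}
We have
\[
4\pi^2\widehat G(k)=\int_0^{2\pi}e^{-ik_2v}I(v)\,dv,\qquad I(v)=\int_{-\gamma(v)}^{\gamma(v)}g(u,v)e^{-ik_1u}\,du .
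\]
Fix $\mu'\in(\mu,1)$. On a thin strip $|\operatorname{Im}v|\le\eta_0$, the function $\gamma$ is analytic with $|\gamma'|\le\mu'$, so $|\operatorname{Im}\gamma|\le\mu'\eta_0$. There $I$ is analytic and periodic, and $|I|\lesssim e^{\mu'\eta_0|k_1|}$. Moving the contour to $\operatorname{Im}v=-\eta_0\operatorname{sgn}k_2$ gives $|\widehat G(k)|\lesssim e^{-\eta_0(|k_2|-\mu'|k_1|)}$. This settles the case $k\notin\cC_*$.

Now let $k\in\cC_*$ be large. Integrating in $u$ expresses $k_1\widehat G(k)$ as the sum of two integrals of the form
\[
\int_0^{2\pi}B(v)\,e^{i\lambda(\gamma(v)-\tau v)}\,dv,\qquad|\lambda|=|k_1|,\quad|\tau|=|k_2/k_1|,
\]
with $B$ bounded in $C^1$ uniformly in $k$. We use van der Corput's derivative tests \cite[Chapter VIII, \S1.2]{Stein}. Since $|\gamma''|+|\gamma'''|\gtrsim1$, the integral over any subinterval is $O(|\lambda|^{-1/3})$. This gives the first bound in the minimum.

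For the second, let $\Delta=||\tau|-\mu|>0$. Split $[0,2\pi]$ into boundedly many intervals on which $\gamma'$ is monotone and $|\gamma'-\tau|-\Delta/2$ has constant sign. As the zeros of $\gamma''$ are simple, $(\gamma'')^2\gtrsim\mu-|\gamma'|$ everywhere. On an interval where $|\gamma'-\tau|\le\Delta/2$, we thus have $|\gamma''|\gtrsim\Delta^{1/2}$, and the integral is $O(|\lambda|^{-1/2}\Delta^{-1/4})$. On each remaining interval the first derivative test applies, and the integral is at most a constant times
\[
\min\{(|\lambda|\Delta)^{-1},|\lambda|^{-1/3}\}\le(|\lambda|\Delta)^{-1/4}|\lambda|^{-1/4}=|\lambda|^{-1/2}\Delta^{-1/4}.\qedhere
\]
\end{proof}

\subsection{Reduction to a weighted count}
For a cone $\cC$ and $M\ge1$, define
\[
W_\cC(M)=M^2\sum_{\substack{k\in\cC\cap\Z^2\\ \|k\cdot\xi\|\le1/M}}|k|^{-3}.
\]
We omit the subscript when $\cC=\R^2\setminus\{0\}$.

\begin{prop}\label{prop:reduction}
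Assume \eqref{H}.
\begin{enumerate}
\item[(i)] With $\cC$ as in Lemma \ref{lem:Flower}, we have $W_\cC(M)\lesssim V(N)$ whenever $N$ is large and $4N\le M\le4N+8$.
\item[(ii)] In the oval regime, $V(N)\lesssim\sum_{1\le2^i\le N}W(2^i)$.
\item[(iii)] Fix $\xi$, $c$ and $L$. Suppose that, for some $\sigma>0$ and $\kappa\ge0$,
\[
\|k\cdot\xi\|\gtrsim e^{-3\sqrt{|k|}}\quad(k\ne0),\qquad W_{\cC_*}(M)\lesssim M^\sigma(\log M)^\kappa\quad(M\ge2).
\]
Then $V(N)=O(N^\sigma(\log N)^{\kappa+2})$ for almost every $A$ with $|t|<a-b$. If $\cC_*$ is replaced by its image under $k_1\leftrightarrow k_2$, the same holds for almost every $A$ with $|t|<b-a$.
\end{enumerate}
\end{prop}

\begin{proof}
If $\|k\cdot\xi\|\le1/(4N)$, then the ratio of squared sines in $V(N)$ is at least $(2N/\pi)^2$ at both $k$ and $2k$. For large $N$ every such $k\ne0$ is large, since $\xi$ is admissible. Lemma \ref{lem:Flower} now gives (i).

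The same ratio is always at most
\begin{equation}\label{dyadic}
\min\{N^2,\|k\cdot\xi\|^{-2}\}\le4\sum_{1\le2^i\le N}4^i\,\one_{\|k\cdot\xi\|\le2^{-i}} .
\end{equation}
Together with the upper bound in Lemma \ref{lem:Flower}, this gives (ii).

For (iii), Lemma \ref{lem:Fupper} shows that the terms with $k\notin\cC_*$ contribute $O(1)$ to $V(N)$. For $\mu\in(0,1)$, let $W^\mu(M)$ be the sum $W_{\cC_*}(M)$ with the extra weight $||k_2/k_1|-\mu|^{-1/2}$. The integral of this weight over $\mu\in(0,1)$ is at most $4$. Hence
\[
\int_0^1\sum_{i\ge0}\frac{W^\mu(2^i)}{2^{i\sigma}(i+1)^{\kappa+2}}\,d\mu<\infty .
\]
For $\mu$ outside a null set, it follows that $W^\mu(2^i)=O(2^{i\sigma}(i+1)^{\kappa+2})$. Lemma \ref{lem:Fupper} and \eqref{dyadic} then give the asserted bound.

By \eqref{mu}, for fixed $\xi$ and $c$, the number $A^2$ is a smooth function of $\mu\in(0,1)$. The null set of exceptional $\mu$ thus gives a null set of exceptional $A$. This remains true when $a$ and $b$ are exchanged in \eqref{mu}, which proves the last assertion.
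\end{proof}

\section{Convergence rates of PRSA}\label{sec:rates}

\subsection{Preliminaries on lattices}
We write $\lambda_j(\Lambda)$ for the successive minima of a lattice, and $\Lambda^*$ for its dual. We use two classical facts \cite[Chapter VIII]{CasselsGN}. Minkowski's second theorem gives $\lambda_1\lambda_2\lesssim\det\Lambda$ in $\R^2$, and Mahler's transference theorem gives $\lambda_3(\Lambda)\lambda_1(\Lambda^*)\le6$ in $\R^3$.

\begin{lem}\label{lem:count}
\begin{enumerate}
\item[(i)] Let $\Lambda\subset\R^d$ be a lattice, where $d\in\{2,3\}$, and suppose that $\lambda_d(\Lambda)\le\rho$. Every ball of radius $3\rho$ contains $\gtrsim\rho^d/\det\Lambda$ points of $\Lambda$.
\item[(ii)] Let $\Gamma\subset\R^2$ be a lattice of determinant $q$ with a primitive vector of length $h\le2\sqrt q$. Vectors of $\Gamma$ not parallel to it have length at least $q/h$. A disc of radius $R\ge q/h$ contains $\lesssim R^2/q$ points of any coset of $\Gamma$.
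\end{enumerate}
\end{lem}

\begin{proof}
In (i), the covering radius is at most $3\rho/2$. The Voronoi cells of the lattice points in the ball therefore cover the concentric ball of radius $3\rho/2$. In (ii), a coset lies on parallel lines at distance $q/h$, with spacing $h$ on each line. The disc contains at most $(1+2R/h)(1+2Rh/q)\lesssim R^2/q$ of its points.
\end{proof}

For a primitive point $\y=(q,p)\in\Z\times\Z^2$ with $q\ge1$, let
\[
\Gamma(\y)=\{k\in\Z^2:k\cdot p\equiv0\bmod q\}.
\]
This lattice has determinant $q$. Deleting the first coordinate maps $\y^\perp\cap\Z^3$ isomorphically onto it. With $e=q\xi-p$, we have
\begin{equation}\label{key}
qk_0+k\cdot p=q(k_0+k\cdot\xi)-k\cdot e\qquad\text{for all }(k_0,k)\in\Z\times\Z^2 .
\end{equation}
In particular, $\|k\cdot\xi\|\le|k||e|/q$ for $k\in\Gamma(\y)$.

Given a sequence of primitive points $\y_j=(q_j,p_j)$, we write
\[
e_j=q_j\xi-p_j,\qquad \Gamma_j=\Gamma(\y_j),\qquad d_j=q_jp_{j+1}-q_{j+1}p_j,\qquad h_j=|d_j| .
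\]
The last two coordinates of the cross product $\y_j\times\y_{j+1}$ form the rotation $d_j^\perp$ of $d_j$ by a right angle. Hence $d_j^\perp\in\Gamma_j\cap\Gamma_{j+1}$. It is primitive in both lattices if $\y_j,\y_{j+1}$ extend to a basis of $\Z^3$. Expanding the determinants gives
\begin{equation}\label{det}
|\det(d_{j-1},d_j)|=q_j\,|\det(\y_{j-1},\y_j,\y_{j+1})| .
\end{equation}

\subsection{A lower bound for all frequencies}
Let $\delta(M)=\min_{1\le q\le M}\operatorname{dist}(q\xi,\Z^2)$, the minimum being over integers $q$.

\begin{prop}\label{prop:lower}
Let $\xi$ be admissible and let $\cC$ be a nonempty open cone. Then
\begin{equation}\label{sep}
W_\cC(M)\gtrsim M\,\delta(18M)\qquad(M>2),
\end{equation}
and $\limsup_{M\to\infty}M^{-s}W_\cC(M)=\infty$.
\end{prop}

\begin{proof}
Fix a closed disc $D\subset\cC$ of radius $18$. Let $M>36$ and $K=1/\delta(M)\ge1$. The lattice
\[
\Lambda=\big\{\big(k/K,\ M(k_0+k\cdot\xi)\big):(k_0,k)\in\Z\times\Z^2\big\}
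\]
has determinant $M/K^2$. Its dual consists of the vectors $(K(p-q\xi),\,q/M)$ with $(q,p)\in\Z\times\Z^2$. By the definition of $K$, we have $\lambda_1(\Lambda^*)\ge1$, and so $\lambda_3(\Lambda)\le6$. Lemma \ref{lem:count}(i) gives $\gtrsim K^2/M$ points of $\Lambda$ in $D\times[-18,18]$. They correspond to distinct $k\in\cC$ with $|k|\lesssim K$ and $\|k\cdot\xi\|\le18/M$. Therefore
\[
W_\cC(M/18)\gtrsim M^2K^{-3}\,\frac{K^2}{M}=M\delta(M),
\]
which is \eqref{sep}.

Suppose now that $W_\cC(M)\lesssim M^s$ for all large $M$. By \eqref{sep}, $\delta(M)\lesssim M^{s-1}$. Let $\y_j=(q_j,p_j)$ be the best approximations to $\xi$. That is, $q_1=1<q_2<\cdots$ are the points at which $\delta$ takes a new value, and $|e_j|=\delta(M)$ for $q_j\le M<q_{j+1}$. These points are primitive and pairwise nonproportional. Since $d_j=q_{j+1}e_j-q_je_{j+1}$, we get
\begin{equation}\label{best}
|e_j|\lesssim q_{j+1}^{s-1},\qquad h_j\le2q_{j+1}|e_j|\lesssim q_{j+1}^{s}.
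\end{equation}

For infinitely many $j$, the points $\y_{j-1},\y_j,\y_{j+1}$ are linearly independent. Otherwise all but finitely many $\y_j$ would lie in one rational plane, and so would $(1,\xi)=\lim\y_j/q_j$. For these $j$, the vectors $d_{j-1}^\perp,d_j^\perp\in\Gamma_j$ are independent by \eqref{det}. Thus
\begin{equation}\label{K}
K_j:=\lambda_2(\Gamma_j)\lesssim q_{j+1}^s .
\end{equation}
A fixed $k\ne0$ belongs to only finitely many $\Gamma_j$, because $0<\|k\cdot\xi\|\le|k||e_j|/q_j$ for each of them. Hence $\lambda_1(\Gamma_j)\to\infty$, and Minkowski's theorem gives $q_j/K_j\to\infty$.

By Lemma \ref{lem:count}(i), the disc $K_jD\subset\cC$ contains $\gtrsim K_j^2/q_j$ points of $\Gamma_j$. They all satisfy $|k|\lesssim K_j$ and $\|k\cdot\xi\|\le1/M_j$, for some $M_j\asymp q_j/(K_j|e_j|)$ tending to infinity. So $W_\cC(M_j)\gtrsim M_j^2/(K_jq_j)$. By \eqref{best} and \eqref{K},
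\[
\frac{W_\cC(M_j)}{M_j^s}\gtrsim\Big(\frac{q_j}{K_j}\Big)^{1-s}\frac1{K_j^2|e_j|^{2-s}}
\gtrsim\Big(\frac{q_j}{K_j}\Big)^{1-s}q_{j+1}^{(1-s)(2-s)-2s}.
\]
The last exponent is zero by \eqref{s}. The right-hand side therefore tends to infinity, a contradiction.
\end{proof}

\begin{thm}[Lower bound]\label{thm:lower}
Under \eqref{H},
\[
\limsup_{n\to\infty}n^{\beta}\cE_n=\infty,\qquad\beta=\frac{\sqrt{17}-1}4 .
\]
Moreover, $\limsup_n n^\beta|z_{n,L}-\zeta|=\infty$ for all $(\varphi_1,\varphi_2)$ in a residual subset of $\T^2$.
\end{thm}

\begin{proof}
Propositions \ref{prop:reduction}(i) and \ref{prop:lower} show that $n^{-s}V(2n+1)$ is unbounded. The first claim follows from Lemma \ref{lem:ratio}.

Let $Z$ be the set of $\theta$ whose orbit under translation by $2\pi\xi$ avoids $\Sigma$. It is invariant, residual and of full measure, and every $S_n$ is continuous on it. Suppose that the second claim fails. Then, for some $C$, the set
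\[
\{\theta\in Z:|S_n(\theta)|\le Cn^{s/2}\text{ for all }n\ge1\}
\]
is dense in some open disc. Being closed in $Z$, it contains every point of $Z$ in that disc. By minimality and compactness, every orbit enters the disc within a bounded number $J$ of steps. Shifting $\theta$ by at most $J$ steps changes $S_n$ by at most $2J\sup|F|$. Hence $|S_n|\lesssim n^{s/2}$ uniformly on $Z$, and $V(2n+1)\lesssim n^s$, a contradiction.
\end{proof}

\begin{rem}
The case $c=0$, $a=b$ has to be excluded. There $\Omega$ is the square $|u|+|v|<\pi$, so
\[
|\widehat F(k)|\lesssim\rho_k:=(1+|k_1+k_2|)^{-1}(1+|k_1-k_2|)^{-1}.
\]
Let $0<\epsilon<1/2$ and $1<p<1/(1-\epsilon)$. The series $\sum_{k\ne0}(\rho_k\|k\cdot\xi\|^{\epsilon-1})^p$ is integrable in $\xi$, so it converges almost everywhere. Since $p<2$, it then also converges with $p$ replaced by $2$. Using $\min\{N,\|x\|^{-1}\}\le N^\epsilon\|x\|^{\epsilon-1}$, we get $V(N)\lesssim N^{2\epsilon}$. Thus $\cE_n=O(n^{\epsilon-1})$ for almost every $\xi$ when $c=0$ and $A=\sin\pi\xi_1/\sin\pi\xi_2$.
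\end{rem}

\subsection{Frequencies that attain the exponent}
The previous proof indicates what an extremal pair should look like. Its approximations should occasionally leave the plane in which they lie, with $\lambda_1(\Gamma_j)$ very small, $h_j\approx q_j$ and $q_{j+1}\approx q_j^{1/s}$. The vectors $d_j^\perp$ should stay outside $\cC_*$. They must also not be too short, since $\widehat F$ is only known to be exponentially small there. We now arrange all of this.

\begin{prop}\label{prop:construction}
There is a dense set of admissible $\xi\in(0,1)^2$ such that
\[
\|k\cdot\xi\|\gtrsim e^{-3\sqrt{|k|}}\quad(k\in\Z^2\setminus\{0\}),\qquad
W_{\cC_*}(M)\lesssim M^s(\log M)^6\quad(M\ge2).
\]
\end{prop}

\begin{proof}
{\bf Construction.} Let $H$ be a large prime and let $1\le m_1,m_2\le H-1$ be integers. Start with
\[
\y_0=(H,m_1,m_2),\qquad\y_1=(2H,2m_1+1,2m_2).
\]
The cross product $(-m_2,0,H)$ is primitive, so this pair extends to a basis of $\Z^3$. Also $d_0=(H,0)$. Suppose that $\y_{j-1},\y_j$ have been defined and extend to a basis, with $q_j\ge2q_{j-1}$ and $h_{j-1}\ge H$.

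If $q_j<\exp\sqrt{h_{j-1}}$, call $j$ \emph{regular} and set $\y_{j+1}=3\y_j-\y_{j-1}$. Then
\begin{equation}\label{regular}
d_j=d_{j-1},\qquad2q_j\le q_{j+1}\le3q_j .
\end{equation}

Otherwise, call $j$ a \emph{turn}. Complete $\y_{j-1},\y_j$ to a basis by a vector $\mathbf{z}$, and set
\[
\y_{j+1}=\mathbf{z}-n_1\y_{j-1}+n_2\y_j
\]
with integers $n_1,n_2$ chosen as follows. Increasing $n_1$ by one adds $d_{j-1}$ to $d_j$, while $n_2$ has no effect on $d_j$. Choose $n_1$ so that the component of $d_j$ in the direction of $d_{j-1}$ lies in $[q_j,q_j+h_{j-1})$. By \eqref{det}, the orthogonal component has length $q_j/h_{j-1}$. Then choose $n_2$ so that $q_j^{1/s}\le q_{j+1}<q_j^{1/s}+q_j$. Since $H\le h_{j-1}\le(\log q_j)^2$, we obtain
\begin{equation}\label{turn}
q_j\le h_j\le2q_j,\qquad q_j^{1/s}\le q_{j+1}\le2q_j^{1/s},\qquad\angle(d_{j-1},d_j)\le1/h_{j-1}.
\end{equation}
In both cases $\y_j,\y_{j+1}$ extend to a basis, and the induction continues.

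{\bf Basic properties.} Put $\varepsilon_j=h_j/q_{j+1}$. As $2<1/s<3$ and $H$ is large, \eqref{regular} and \eqref{turn} give
\begin{equation}\label{growth}
2q_j\le q_{j+1}\le q_j^3,\qquad\varepsilon_{j+1}\le\varepsilon_j/2 .
\end{equation}
There are infinitely many turns, because $h_j$ is constant between turns while $q_j$ grows. From the first turn on,
\begin{equation}\label{height}
h_j\le2q_{j+1}^s\le2\sqrt{q_{j+1}}.
\end{equation}
The index $1$ is regular. The index following a turn $j$ is regular too, since $q_{j+1}\le h_j^3<\exp\sqrt{h_j}$. Every turn is thus preceded by a regular index, and so
\begin{equation}\label{turnsize}
q_j<3\exp\sqrt{h_{j-1}}\qquad\text{at every turn }j.
\end{equation}
At each turn $h_j$ at least doubles. The angles in \eqref{turn} therefore add up to at most $2/H$, and every $d_j$ lies within the angle $\pi/8$ of $(1,0)$.

We have $p_{j+1}/q_{j+1}-p_j/q_j=d_j/(q_jq_{j+1})$. By \eqref{growth}, the lengths of these steps decrease by a factor of at least $4$. Hence $\xi=\lim p_j/q_j$ exists. The vector $e_j=q_j\sum_{i\ge j}d_i/(q_iq_{i+1})$ satisfies
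\begin{equation}\label{error}
\tfrac23\varepsilon_j\le|e_j|\le\tfrac43\varepsilon_j,\qquad\angle(e_j,(1,0))\le\pi/8 .
\end{equation}
In particular $\varepsilon_0=1/2$ gives $|\xi-(m_1,m_2)/H|\le2/(3H)$. So the points obtained in this way form a dense subset of $(0,1)^2$.

{\bf Small divisors.} Let $k\ne0$, and choose $k_0\in\Z$ with $|k_0+k\cdot\xi|=\|k\cdot\xi\|$. Let $j$ be the least index with $|k|\varepsilon_j\le3/8$. Then $j\ge1$ and $|k|^{-1}\lesssim\varepsilon_{j-1}\lesssim q_j^{-1/2}$, so $q_{j+1}\lesssim|k|^6$. By \eqref{key},
\[
\|k\cdot\xi\|\ge\frac1{2q_i}\qquad\text{whenever }i\ge j\text{ and }(k_0,k)\cdot\y_i\ne0 .
\]
If this applies with $i=j$ or $i=j+1$, then $\|k\cdot\xi\|\gtrsim|k|^{-6}$.

Otherwise $(k_0,k)$ is a nonzero integer multiple of the primitive vector $\y_j\times\y_{j+1}$, and so $|k|\ge h_j$. Let $T$ be the first turn after $j$. Then $h_{T-1}=h_j$, and $\y_{T+1}$ lies outside the plane spanned by $\y_j,\y_{j+1}$. We may therefore take $i=T+1$. By \eqref{growth} and \eqref{turnsize}, $q_{T+1}\le27\exp(3\sqrt{|k|})$. This proves the first estimate, and shows that $\xi$ is admissible.

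{\bf Large resonances.} It remains to bound $W_{\cC_*}(M)$ for large $M$. Choose $j$ with $4q_j\le M<4q_{j+1}$, and put $R=1/(2\varepsilon_j)$. Call $k\in\Z^2$ \emph{resonant} if $\|k\cdot\xi\|\le1/M$.

Two resonant vectors in a disc of radius $R$ differ by a vector $k$ with $|k|\le2R$ and $\|k\cdot\xi\|\le2/M$. Apply \eqref{key} with $\y_{j+1}$. It shows that $k\cdot p_{j+1}$ is congruent modulo $q_{j+1}$ to an integer of modulus at most
\[
2q_{j+1}/M+2R|e_{j+1}|\lesssim q_{j+1}/M .
\]
So $k$ lies in one of $O(q_{j+1}/M)$ cosets of $\Gamma_{j+1}$. This lattice has the primitive vector $d_j^\perp$, and $2R=q_{j+1}/h_j$. By \eqref{height} and Lemma \ref{lem:count}(ii), each coset has $O(R^2/q_{j+1})$ points with $|k|\le2R$.

Hence every disc of radius $R$ contains $O(R^2/M)$ resonant vectors. Summing over dyadic annuli, we see that those with $|k|>R$ contribute to $W_{\cC_*}(M)$ at most a constant times
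\[
M^2\cdot\frac1{MR}=2M\varepsilon_j\lesssim Mq_{j+1}^{s-1}\lesssim M^s .
\]

{\bf Small resonances.} Suppose that there is a resonant $k\in\cC_*$ with $|k|\le R$. Apply \eqref{key} with $\y_j$, and with $k_0$ chosen as before. The right-hand side has modulus at most $\frac14+\frac23<1$, so the integer on the left is zero. Thus $k\in\Gamma_j$ and $\|k\cdot\xi\|=|k\cdot e_j|/q_j$.

The primitive vector $d_{j-1}^\perp$ of $\Gamma_j$ makes an angle at most $\pi/8$ with the vertical axis, so it is not parallel to $k$. Lemma \ref{lem:count}(ii) gives $|k|\ge q_j/h_{j-1}$. By \eqref{error}, the angle between $e_j$ and the line $\R k$ is at most $3\pi/8$. Therefore
\[
\frac1M\ge\frac{|k\cdot e_j|}{q_j}\gtrsim\frac{\varepsilon_j}{h_{j-1}} .
\]
Lemma \ref{lem:count}(ii), applied on dyadic annuli, bounds the sum of $|k|^{-3}$ over all $k\in\Gamma_j$ with $|k|\ge q_j/h_{j-1}$ by $O(h_{j-1}/q_j^2)$. The small resonances thus contribute at most a constant times
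\begin{equation}\label{small}
M^2\,\frac{h_{j-1}}{q_j^2}\lesssim M^s\Big(\frac{h_{j-1}}{\varepsilon_j}\Big)^{2-s}\frac{h_{j-1}}{q_j^2}.
\end{equation}

If $j$ is regular, then $h_{j-1}/\varepsilon_j=q_{j+1}\le3q_j$. In that case \eqref{small} is $O(M^sh_{j-1}q_j^{-s})$, which is $O(M^s)$ by \eqref{height}.

If $j$ is a turn, then $1/\varepsilon_j\le2q_j^{(1-s)/s}$ by \eqref{turn}. Since $(1-s)(2-s)/s=2$, the powers of $q_j$ cancel and \eqref{small} is $O(M^sh_{j-1}^{3-s})$. Finally $h_{j-1}\le(\log q_j)^2\le(\log M)^2$, which completes the proof.
\end{proof}

\begin{thm}[Sharpness]\label{thm:sharp}
There is a dense set $\Xi\subset(0,1)^2$ of admissible pairs with the following property. For every $\xi\in\Xi$, $c\in\R$ and $L\ge2$, and for almost every $A>0$ with $|c|<2(a-b)$,
\[
\cE_n=O\big(n^{-\beta}(\log n)^4\big).
\]
If $(\xi_2,\xi_1)\in\Xi$, the same holds for almost every $A$ with $|c|<2(b-a)$.
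\end{thm}

\begin{proof}
Take the set given by Proposition \ref{prop:construction}. Proposition \ref{prop:reduction}(iii), with $\sigma=s$ and $\kappa=6$, gives $V(N)=O(N^s(\log N)^8)$. Now apply Lemma \ref{lem:ratio}.
\end{proof}

\subsection{Typical frequencies and large thresholds}
A pair $\xi$ is \emph{badly approximable} if $\|k\cdot\xi\|\gtrsim|k|^{-2}$ for all $k\ne0$, and \emph{singular} if $\delta(M)=o(M^{-1/2})$. We call it \emph{typical} if $\|k\cdot\xi\|\gtrsim_\epsilon|k|^{-2-\epsilon}$ for every $\epsilon>0$. Almost every pair is typical, by the Borel--Cantelli lemma. By Khintchine's transference principle \cite[Chapter V]{CasselsDA}, a typical pair satisfies $\delta(M)\gtrsim_\epsilon M^{-1/2-\epsilon}$ for every $\epsilon>0$.

\begin{thm}\label{thm:typical}
Assume \eqref{H}.
\begin{enumerate}
\item[(i)] If $|c|>2|a-b|$, then $\liminf_nn^{3/4}\cE_n>0$. In this case $\cE_n=O(n^{-3/4})$ if and only if $\xi$ is badly approximable.
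\item[(ii)] If $\xi$ is typical, then for every $c$ and almost every $A$ satisfying \eqref{H}, we have $\cE_n=n^{-3/4+o(1)}$.
\item[(iii)] If $\cE_n=o(n^{-3/4})$, then $\xi$ is singular.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that $\|k\cdot\xi\|\gtrsim|k|^{-\tau}$ for all $k\ne0$. The solutions of $\|k\cdot\xi\|\le1/M$, including $0$, are then at mutual distances $\gtrsim M^{1/\tau}$. Hence
\begin{equation}\label{tau}
W(M)\lesssim M^{2-3/\tau}.
\end{equation}

For (i), Dirichlet's theorem gives a nonzero solution with $|k|\lesssim\sqrt M$, so $W(M)\gtrsim M^{1/2}$. Proposition \ref{prop:reduction}(i) and Lemma \ref{lem:ratio} give the lower bound. If $\xi$ is badly approximable, the matching upper bound follows from \eqref{tau} with $\tau=2$ and Proposition \ref{prop:reduction}(ii). Conversely, $\cE_n=O(n^{-3/4})$ implies $W(M)\lesssim M^{1/2}$. Taking $M=1/\|k\cdot\xi\|$ and keeping only the term $k$, we find $M\lesssim|k|^2$.

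For (ii), the lower bound follows from \eqref{sep} and Proposition \ref{prop:reduction}(i). For the upper bound, use \eqref{tau} for a sequence $\tau\downarrow2$ in Proposition \ref{prop:reduction}(ii) and (iii). The critical regime accounts for at most two values of $A$.

In (iii), Proposition \ref{prop:reduction}(i) gives $W_\cC(M)=o(M^{1/2})$. Then \eqref{sep} gives $\delta(M)=o(M^{-1/2})$.
\end{proof}

\subsection{Comparison with the continuous setting}
The obstruction in Theorem \ref{thm:lower} is caused by sampling. Consider, as in \cite[Section 3.1]{ANWY}, the function
\[
f(y)=\cos(2\pi y+\varphi_1)+A\cos(2\pi\varrho y+\varphi_2),\qquad\varrho>0,
\]
and average its value at a fixed lag over the set $\{y\in[-T,T]:f'(y)>0\}$. For almost every $\varrho$ and every $A\ne1/\varrho$, the root mean square error is $O(1/T)$. Compare \cite[Theorem 3(a)]{DF} for convex bodies.

Indeed, the hinge region is the band with $(a,b,t)=(1,A\varrho,0)$. The error is the integral of a mean-zero function $G=g\one_\Omega$ along a linear flow, divided by a quantity of order $T$. By Lemma \ref{lem:Fupper}, the mean square of this integral is at most a constant times
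\[
\sum_{k\ne0}|k|^{-8/3}|k_1+\varrho k_2|^{-2}.
\]
For almost every $\varrho$, the numbers $k_1+\varrho k_2$ with $|k|\le K$ are at mutual distances $\gtrsim K^{-5/4}$. The terms with $|k|\asymp K$ then contribute $O(K^{5/2-8/3})$, and the series converges.

\section{Conclusion and future direction}

Under \eqref{H}, sampling prevents two-harmonic PRSA from converging at the rate $1/n$, even without noise. In root mean square over the phases, the best exponent is $3/4$ when $|c|>2|a-b|$. It is $(\sqrt{17}-1)/4$ when $|c|<2|a-b|$, in the sense of Theorems \ref{thm:lower} and \ref{thm:sharp}.

Several finer questions remain. The two theorems differ by a factor $(\log n)^4$, and we have not determined the optimal logarithmic correction. Theorem \ref{thm:sharp} omits a null set of amplitudes, and it does not give a bound that is uniform in the phases. At the critical level $|c|=2|a-b|>0$ the lower bound holds, but we do not know whether it is sharp. Finally, three or more harmonics lead to weighted counts in cones of higher dimension, for which the methods of Champagne and Roy \cite{CR} may be useful.

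\end{document}
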